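# The Exact Moment Condition for the Cai–Cai–Liao–Liu Cross-Covariance Testing Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Cai, Liao and Liu (2019) proposed a procedure for finding which of $p$ phenotypes are correlated with a fixed number of genetic markers. For sample size $n$ and $p\le n^\beta$, they proved asymptotic control of the false discovery rate (FDR) and false discovery proportion (FDP) under a correlation condition, an eigenvalue condition, and moments of order greater than $8\beta+4$. We determine how far the moment assumption can be lowered when the other two are kept. Suppose the phenotypes have bounded moments of order $q>2$ and the markers of order $r>2$. Then control holds throughout the class if and only if $1/q+1/r<1/2$ and $q\ge 1+\beta/2$. Otherwise the FDP can tend to one at every nominal level. With $p^\theta$ detectable signals and the corresponding weaker correlation condition, the second inequality becomes $q\ge 1+\beta(1-\theta)/2$.

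Thus the number of moments must grow with $\beta$, although the statistics are Studentized. The cause is the sample centering inside the covariance estimate. We identify the null distributions for which it matters, and show that a simple leverage screen makes the second inequality unnecessary while retaining the power guarantee.

**Keywords:** Cross-covariance, false discovery proportion, heavy tails, Hotelling's statistic, PheWAS, self-normalization.

## 1 Introduction

A multiple testing procedure for $p$ hypotheses uses the null distribution of its statistics at tail probabilities near $1/p$. For an ordinary standardized sum, a normal approximation at that depth requires more moments as $p$ grows. Studentization usually removes this cost. Student's statistic obeys a Cramér-type moderate deviation theorem under slightly more than two moments (Jing et al., 2003), and analogous results hold for Hotelling's statistic (Liu and Shao, 2013; Liu et al., 2026). Consequently, a fixed number of moments supports large-scale tests of means in every polynomial dimension (Liu and Shao, 2014).

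We show that Studentized tests of cross-covariances behave differently, and find the exact moment requirement of the procedure of Cai et al. (2019).

### 1.1 PheWAS with Heavy-Tailed Phenotypes

In a phenome-wide association study (PheWAS), a vector $Y\in\mathbb R^d$ of markers is compared with phenotypes $X_1,\dots,X_p$. The hypotheses are

$$H_{0i}:\ \sigma_i:=\operatorname{Cov}(Y,X_i)=0,\qquad 1\le i\le p.$$

Markers are often bounded allele counts, whereas phenotypes may be counts of diagnostic codes with long tails.

Cai et al. (2019) test each hypothesis with a Hotelling-type statistic and apply a truncated version of the Benjamini and Hochberg (1995) rule. For $p\le n^\beta$, their theory assumes more than $8\beta+4$ moments for both markers and phenotypes. Liu et al. (2026) recently obtained family-wise error control for bounded markers under slightly more than two moments. They use a different statistic, built from differences within disjoint pairs of subjects. Their result leaves open what the original full-sample procedure needs.

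### 1.2 The Moment Boundary

Let $d$ be fixed, and let $q>2$ and $r>2$ be the moment orders of the phenotypes and the markers. Under the correlation and eigenvalue conditions of Cai et al. (2019), their procedure is guaranteed to control the FDR and FDP asymptotically exactly when

$$\frac1q+\frac1r<\frac12\qquad\text{and}\qquad q\ge 1+\frac\beta2 .$$

For example, when $p=n^6$ and $q=r$, the requirement falls from $q>52$ to $q>4$. For bounded markers and $p\le n^2$, any $q>2$ suffices. No fixed $q$ suffices for all $\beta$, even with two independent binomial markers.

The second inequality has the following origin. With probability about $n^{1-q}$, a phenotype contains one observation of order $n$, which moves its sample mean by a constant. Such an observation would ordinarily inflate the estimated variance and make the statistic small. However, its own contribution to the covariance estimate has rank one. In an orthogonal direction, its main effect is to center all the other observations at the wrong value, and this can make the estimated variance almost vanish.

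We prove that this harms the procedure only when some linear combination of the scores $(Y-\mathbb EY)(X_i-\mathbb EX_i)$ is nearly a linear function of $Y$. These linear functions form a space of dimension $d$, so many such phenotypes must have highly correlated scores. The correlation condition allows about $\sqrt p$ of them. The boundary is therefore at $\sqrt p\,n^{1-q}=1$.

### 1.3 Structure of the Paper

Section 2 describes the procedure and a screened version of it. The main theorems are stated in Section 3 and compared with earlier work in Section 3.3. Section 4 gives the distributions that attain the boundary, and Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2 Methodology

Let $(Y_k,X_{k1},\dots,X_{kp})$, $1\le k\le n$, be independent copies of $(Y,X_1,\dots,X_p)$, with sample means $\bar Y$ and $\bar X_i$. Put

$$\hat Z_{ki}=(Y_k-\bar Y)(X_{ki}-\bar X_i),\quad \hat\sigma_i=\frac1n\sum_k\hat Z_{ki},\quad \hat\Sigma_i=\frac1n\sum_k(\hat Z_{ki}-\hat\sigma_i)(\hat Z_{ki}-\hat\sigma_i)'.$$

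The test statistic is $T_i=n\hat\sigma_i'\hat\Sigma_i^{-1}\hat\sigma_i$, taken to be zero if $\hat\Sigma_i$ is singular. Write $G(t)=\mathbb P(\chi_d^2\ge t)$, $R(t)=\sum_iI(T_i\ge t)$, and

$$a_p=2\log p+(d-1)\log\log p,\qquad b_p=2\log p+(d-3)\log\log p.$$

**Original procedure (Cai et al., 2019).** Given $\alpha\in(0,1)$, let

$$\hat t=\inf\big\{t\in[0,b_p]:\ pG(t)\le\alpha\max\{R(t),1\}\big\},\tag{2.1}$$

with $\hat t=a_p$ if the set is empty. Reject $H_{0i}$ when $T_i\ge\hat t$.

We also study a modification that sets aside any phenotype dominated by one subject. Define the largest leverage of phenotype $i$ by

$$h_i=\frac{\max_k(X_{ki}-\bar X_i)^2}{\sum_k(X_{ki}-\bar X_i)^2},\qquad 0/0=0.$$

**Screened procedure.** Apply the original procedure to $T_i^*=T_i\,I(h_i\le 1/\log n)$.

Let $\mathcal H_0=\{i:\sigma_i=0\}$ and $p_0=|\mathcal H_0|$, where $|\cdot|$ denotes the cardinality of a set. For either procedure, the FDP is the fraction of rejections that belong to $\mathcal H_0$, and is zero if there are no rejections. The FDR is its expectation.

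## 3 Theoretical Results

Throughout, $d\ge1$, $\beta>0$, $\theta\in[0,1)$ and $q,r\in(2,\infty)$ are fixed. The distribution may depend on $n$, and $p\to\infty$ as $n\to\infty$. Let $\mu_Y$ and $\mu_i$ be the means, and put

$$Z_i=(Y-\mu_Y)(X_i-\mu_i),\qquad \Sigma_i=\operatorname{Cov}(Z_i).$$

Let $\rho_{ij}^*$ be the largest canonical correlation between $Z_i$ and $Z_j$. Define

$$\mathcal A(\varepsilon)=\{(i,j)\in\mathcal H_0^2:\ i\ne j,\ \rho^*_{ij}\ge(\log p)^{-2-\varepsilon}\},$$

$$m_1(c)=|\{i:\ n\sigma_i'\Sigma_i^{-1}\sigma_i\ge c\log p\}|.$$

We use three conditions.

**(M).** $p\le n^\beta$. For constants $K,c_1,c_2>0$ and all $i$, we have $\mathbb E\|Y-\mu_Y\|^r\le K$ and $\mathbb E|X_i-\mu_i|^q\le K$, and the eigenvalues of $\Sigma_i$ lie in $[c_1,c_2]$.

**(C$_\theta$).** For some $\varepsilon,\delta>0$,

$$\sum_{(i,j)\in\mathcal A(\varepsilon)}p^{\frac{2(1-\theta)\rho_{ij}^*}{1+\rho_{ij}^*}+\delta}=O\{p^2(\log p)^{-2}\}.$$

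**(S$_\theta$).** $m_1(c)\ge\max(p^\theta,\log p)$ for some $c>2(1-\theta)$.

Condition (C$_0$) is condition (C1) of Cai et al. (2019). The case $\theta>0$ corresponds to their relaxation of it when signals are numerous. Their moment assumption is (M) with $q=r>8\beta+4$.

### 3.1 FDR and FDP Control

The first two theorems show that the exact moment condition is

$$\frac1q+\frac1r<\frac12\tag{3.1}$$

together with

$$q\ge1+\frac{\beta(1-\theta)}2.\tag{3.2}$$

**Theorem 3.1.** *Assume (M), (C$_\theta$), (3.1) and (3.2). If (S$_\theta$) holds, the original procedure satisfies*

$$\mathrm{FDP}-\alpha p_0/p\to0\ \text{ in probability},\qquad \mathrm{FDR}-\alpha p_0/p\to0.\tag{3.3}$$

*If $\theta=0$, then without any assumption on the signals,*

$$\mathbb P(\mathrm{FDP}\le\alpha+\epsilon)\to1\ \text{ for every }\epsilon>0,\qquad\limsup\mathrm{FDR}\le\alpha.\tag{3.4}$$

**Theorem 3.2.** *Suppose that (3.1) or (3.2) fails. For every $d\ge1$ there is a sequence of distributions with $p=\lfloor n^\beta\rfloor$ that satisfies (M), (C$_\theta$) and (S$_\theta$), and for which the original procedure has*

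$$\mathrm{FDP}\to1\ \text{ in probability},\qquad\mathrm{FDR}\to1$$

*at every level $\alpha\in(0,1)$. The same holds for any rule that rejects all hypotheses with $T_i\ge2.5\log p$. If (3.1) fails, it also holds for the screened procedure.*

**Remark 1.** The rules covered include those of Bonferroni, Benjamini and Hochberg (1995), and Benjamini and Yekutieli (2001), applied to the p-values $G(T_i)$. These corrections for multiplicity therefore do not repair the failure.

We next identify the null hypotheses responsible for (3.2). For a unit vector $u$ and $a\in\mathbb R$, let

$$M_i(u,a)=\mathbb E\big[\{u'(Y-\mu_Y)\}^2(X_i-\mu_i-a)^2\big].$$

For $i\in\mathcal H_0$, this is the variance of the score in direction $u$ when the phenotype is centered with error $a$. Define

$$\mathcal D(\kappa)=\Big\{i\in\mathcal H_0:\ \inf_{\|u\|=1,\ a\in\mathbb R}M_i(u,a)<\kappa\Big\}.$$

**Theorem 3.3.** *Assume (M), (C$_\theta$) and (3.1).*

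*(i) The conclusions of Theorem 3.1 hold for the original procedure if, for some sequence $\kappa_n$ with $\kappa_n\log n\to\infty$,*

$$|\mathcal D(\kappa_n)|=o(p^\theta n^{q-1}).\tag{3.5}$$

*(ii) They hold for the screened procedure without (3.2) or (3.5).*

**Corollary 3.1.** *In Theorem 3.1, (3.2) may be replaced by any one of the following conditions.*

*(a) $\mathbb E\{(Y-\mu_Y)(Y-\mu_Y)'(X_i-\mu_i)\}=0$ for all $i\in\mathcal H_0$.*

*(b) $\rho_{ij}^*\le\bar\rho$ for a constant $\bar\rho<1$ and all distinct $i,j\in\mathcal H_0$.*

*(c) $\operatorname{Var}(X_i\mid Y)\ge\varsigma_n^2$ almost surely for all $i\in\mathcal H_0$, where $\varsigma_n^2\log n\to\infty$.*

*The scale in (c) is sharp. If (3.2) fails and $\varsigma_n^2\log n\to0$, the original procedure can have FDP tending to one under (M), (C$_\theta$) and (S$_\theta$), even though $\operatorname{Var}(X_i\mid Y)\ge\varsigma_n^2$ for all $i$.*

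Condition (a) holds for elliptical distributions, and whenever each null phenotype is independent of the markers.

### 3.2 Power Properties

The power guarantee of Cai et al. (2019) needs no moments beyond (3.1), and it survives the screen with the same constant.

**Theorem 3.4.** *Assume (M), (3.1) and (S$_\theta$), with constant $c$. For both procedures, the fraction of the $m_1(c)$ signals that are rejected tends to one in probability.*

### 3.3 Relation with Existing Results

The analysis of Cai et al. (2019) rests on the marginal approximation

$$\max_{i\in\mathcal H_0}\ \sup_{0\le t\le a_p}\Big|\frac{\mathbb P(T_i\ge t)}{G(t)}-1\Big|\to0.\tag{3.6}$$

Remark 2 below shows that (3.6) can fail whenever $q<1+\beta$. Theorem 3.1 therefore cannot be obtained by proving (3.6) under fewer moments. We work instead on an event where the common marker mean $\bar Y$ is typical, and count the phenotypes whose variance estimate can degenerate.

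The paired statistic of Liu et al. (2026) avoids sample centering. Their Bonferroni bound allows arbitrary dependence and super-polynomial $p$, neither of which we treat. Near independence of $X_i$ and $Y$, however, pairing doubles the asymptotic variance of the estimate of $\sigma_i$. The screened procedure keeps the full-sample statistic and attains the exact level (3.3).

A sample covariance is a U-statistic. The moderate deviation theorem of Shao and Zhou (2016) for Studentized U-statistics assumes that the kernel is dominated by its linear projection, which is generally false for the covariance kernel. They expected that this assumption could not be removed entirely. Leung and Shao (2023) studied nonuniform bounds for such statistics, where a vanishing Studentizer is also an obstacle. These works concern one statistic at a time.

Two ingredients of our proof are borrowed. The second-moment argument in Lemma 6.2 follows Liu (2013) and Cai et al. (2019). Removing a few large terms from a self-normalized sum by the Cauchy–Schwarz inequality is standard; see Jing et al. (2003).

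## 4 Examples

In both examples $p=\lfloor n^\beta\rfloor$, and there are $p_1=\lceil p^\theta\log p\rceil$ signals.

### 4.1 Phenotypes Expressed in Heterozygotes

Suppose (3.2) fails. Choose $\nu>q$ and $\delta>0$ such that

$$\beta\{(1-\theta)/2-\delta\}>\nu-1,\tag{4.1}$$

and put $m=\lfloor p^{(1+\theta)/2-\delta}\rfloor$. Let $g_1,\dots,g_d$ be centered allele counts, each distributed as $\mathrm{Binomial}(2,1/2)-1$. Let $v$ be uniform on $[-1,1]$, and let $e_1,\dots,e_p$ have Student's $t_\nu$ distribution. All these variables are independent. Set

$$Y=(g_1,\dots,g_d)'\quad\text{if }d\ge2,\qquad\quad Y=g_1+n^{-1/2}(\log n)v\quad\text{if }d=1.$$

Take any $\varsigma_n\in[0,1]$ with $\varsigma_n^2\log n\to0$, for instance $\varsigma_n=0$, and define

$$X_i=\begin{cases}(1+e_i)I(g_1=0)+\varsigma_ne_iI(g_1\ne0),&i\le m,\\ g_1+e_i,&m<i\le m+p_1,\\ e_i,&i>m+p_1.\end{cases}$$

The first and third groups are null, the first because $\mathbb E\{YI(g_1=0)\}=0$. In these groups $\mathbb E\{(X_i-\mu_i)^2\mid Y\}$ is bounded and is at least $1/4$. In the second group $\|\sigma_i\|=1/2$ and $\Sigma_i\succeq\mathbb E YY'$. Hence (M) and (S$_\theta$) hold.

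Correlated null scores occur only within the first group. The sum in (C$_\theta$) is thus at most $m^2p^{1-\theta+\delta}\le p^{2-\delta}$, and that condition also holds.

**Proposition 4.1.** *Let $\nu>2$. There are constants $C>0$ and $C_n\to\infty$, and events $F_n$ determined by the markers with $\mathbb P(F_n)\to1$, on which*

$$\mathbb P(T_1\ge C_n\log n\mid Y_1,\dots,Y_n)\ge C^{-1}n^{1-\nu}(\log n)^{-4}.$$

**Remark 2.** The proposition does not use (4.1). If $q<1+\beta$, take $m=1$ and $q<\nu<1+\beta$. Then $\mathbb P(T_1\ge a_p)/G(a_p)\to\infty$, so (3.6) fails. For $d\ge2$ and $\varsigma_n=0$, the law of $(Y,X_1)$ does not depend on $n$.

### 4.2 Rare Markers

Suppose (3.1) fails, and define $q'\ge q$ by $1/q'+1/r=1/2$. Put $\pi=4\log(np)/n$. Let $\omega$ take each of the values $\pm1$ with probability $\pi/2$, and be zero otherwise. Let $f$ be a uniformly chosen standard basis vector of $\mathbb R^d$.

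For the signals put $B_i=1$. For the other indices let $B_i=1$ with probability $1-\tau$ and $B_i=-(1-\tau)/\tau$ with probability $\tau$. The constant $\tau>0$ is chosen so that, for large $n$,

$$(1-\tau)^{5\log(np)}\ge p^{-(1-\theta)/2}.\tag{4.2}$$

With all these variables independent, set

$$Y=\pi^{-1/r}\omega f,\qquad X_i=\pi^{-1/q'}\omega B_i.$$

The required moments are bounded, and $Z_i=\pi^{-1/2}\omega^2B_if$. The null scores are mutually uncorrelated, with covariance $(\mathbb EB_i^2/d)I_d$. For a signal, $\sigma_i=\sqrt\pi\,\mathbf 1/d$ and $\Sigma_i=I_d/d-\sigma_i\sigma_i'$, so $n\sigma_i'\Sigma_i^{-1}\sigma_i\ge n\pi\ge4\log p$. Thus (M), (C$_\theta$) and (S$_\theta$) hold.

## 5 Discussion

The two moment inequalities have different origins. Inequality (3.1) gives the scores slightly more than two moments, as one would require for tests of means. Inequality (3.2) is the cost of estimating $p$ phenotype means. It does not involve $r$ because there is only one marker sample: a rare event for $\bar Y$ can be discarded once, whereas a rare event for $\bar X_i$ has many chances to occur.

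The example of Section 4.1 is special, since its first group of phenotypes is nearly constant among homozygotes. Theorem 3.3 shows that, under (3.1), every counterexample must have a degeneracy of this kind. Corollary 3.1 excludes it in many models, and the screen protects against it in the others.

The results are asymptotic, with fixed $d$ and polynomial $p$. We have not studied the finite-sample choice of the leverage cutoff.

## 6 Proofs

Write $\ell=\log n$. The letter $C$ denotes positive constants that do not depend on $n$ or on the indices, and $n$ is taken sufficiently large. When $\hat\Sigma_i$ is nonsingular,

$$\frac{T_i}{1+T_i/n}=\max_{u\ne0}\frac{(\sum_ku'\hat Z_{ki})^2}{\sum_k(u'\hat Z_{ki})^2}.\tag{6.1}$$

We use the elementary facts

$$G(t)\asymp(1+t)^{d/2-1}e^{-t/2},\qquad\Big|\frac{d}{dx}\log G(x^2)\Big|\le C(1+x),\qquad t,x\ge0,\tag{6.2}$$

and the uniform continuity of $\log G$ on $\mathbb R$. In particular, $pG(b_p)\asymp(\log p)^{1/2}$ and $pG(a_p)\asymp(\log p)^{-1/2}$.

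Besides Bernstein's inequality, we need two published results.

*Zaitsev (1987, Theorem 1.1).* Let $S$ be a sum of independent centered vectors in $\mathbb R^k$, each of norm at most $b$. Let $\eta$ be a centered Gaussian vector with the same covariance as $S$. For every Borel set $B$ and its $\lambda$-neighborhood $B^\lambda$,

$$\mathbb P(S\in B)\le\mathbb P(\eta\in B^\lambda)+C_k\exp\{-\lambda/(C_kb)\}.$$

The same holds with $S$ and $\eta$ interchanged.

*Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8).* For independent copies $\xi_k$ of a centered variable $\xi$, $q\ge2$ and $x>0$,

$$\mathbb P\Big(\Big|\sum_{k\le n}\xi_k\Big|\ge x\Big)\le C_qn\,\mathbb E|\xi|^qx^{-q}+2\exp\{-x^2/(C_qn\mathbb E\xi^2)\}.$$

### 6.1 Truncation

In Sections 6.1–6.3 we assume (M) and (3.1), and take all means to be zero. Define

$$\frac1s=\frac1q+\frac1r,\qquad\gamma=\frac14\Big(\frac12-\frac1s\Big),\qquad x_n=n^{1/q+\gamma},\qquad y_n=n^{1/r+\gamma}.$$

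Then $s>2$, $0<\gamma<1/8$ and $x_ny_n=n^{1/2-2\gamma}$. By Hölder's inequality, $Y$, $X_i$ and $Z_i$ have bounded moments of order $s$.

For a unit vector $u$ and $b>0$,

$$c_1\le b^2\mathbb E(u'Y)^2+\mathbb E\{\|Z_i\|^2I(|X_i|>b)\}.$$

The last term is at most $c_1/2$ for a large constant $b$. Hence there are constants $c_3,c_4>0$ with

$$c_3\le\mathbb E(u'Y)^2\le c_4.\tag{6.3}$$

Let $\tilde Y=YI(\|Y\|\le y_n)$ and $\tilde X_i=X_iI(|X_i|\le x_n)$, and truncate the observations likewise. Each truncation is active with probability at most $Kn^{-1-2\gamma}$. Hölder's inequality gives, for $i,i'\in\mathcal H_0$ and $j=0,1,2$,

$$\begin{gathered}\sqrt n\big(\|\mathbb E\tilde Y\|+|\mathbb E\tilde X_i|+\|\mathbb E\tilde Y\tilde X_i\|\big)\le Cn^{-4\gamma},\\ \|\mathbb E\tilde Y\tilde Y'\tilde X_i^j-\mathbb EYY'X_i^j\|+\|\operatorname{Cov}(\tilde Y\tilde X_i,\tilde Y\tilde X_{i'})-\mathbb EZ_iZ_{i'}'\|\le Cn^{-8\gamma}.\end{gathered}\tag{6.4}$$

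Define the set of outlying subjects $O_i=\{k:|X_{ki}|>x_n\}$, and put

$$N_i=\frac1{\sqrt n}\sum_k(\tilde Y_k\tilde X_{ki}-\mathbb E\tilde Y\tilde X_i),\qquad W=\frac1{\sqrt n}\sum_k(\tilde Y_k-\mathbb E\tilde Y),\qquad Q_i=N_i'\Sigma_i^{-1}N_i.$$

Fix an integer $L>\beta/(2\gamma)$ and a sequence $\kappa_n\to0$ with $\kappa_n\ell\to\infty$. Let $E_n$ be the event on which, for all $i\in\mathcal H_0$:

(a) $\max_k\|Y_k\|\le y_n$ and $\|W\|\le(\kappa_n\ell)^{1/4}$;

(b) $|O_i|\le L$, $\|N_i\|\le\ell$ and $|\sum_k\tilde X_{ki}|\le\ell\sqrt n$;

(c) $\|n^{-1}\sum_k\tilde Y_k\tilde Y_k'\tilde X_{ki}^j-\mathbb EYY'X_i^j\|\le n^{-\gamma}$ for $j=0,1,2$.

The next expansion holds however large the outliers are.

**Lemma 6.1.** *We have $\mathbb P(E_n)\to1$. On $E_n$, uniformly in $i\in\mathcal H_0$ and unit vectors $u$, with $a=\bar X_i$,*

$$\begin{aligned}n^{-1/2}\sum_{k\notin O_i}u'\hat Z_{ki}&=u'N_i+O(n^{-\gamma})(1+|a|),\\ n^{-1}\sum_{k\notin O_i}(u'\hat Z_{ki})^2&=M_i(u,a)+O(n^{-\gamma})(1+a^2).\end{aligned}\tag{6.5}$$

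*If also $O_i=\emptyset$, then $\|\hat\Sigma_i-\Sigma_i\|\le Cn^{-\gamma}$ and $|T_i-Q_i|\le\Delta:=n^{-\gamma/2}$.*

*Proof.* Part (a) holds with probability tending to one by a union bound and Chebyshev's inequality. Next, $\mathbb P(|O_i|\ge L)\le(Kn^{-2\gamma})^L=o(1/p)$. By Bernstein's inequality and (6.4), the other bounds in (b) fail with probability at most $Ce^{-\ell^2/C}$.

The entries of the summands in (c) are bounded by $n^{1-4\gamma}$ and have bounded first absolute moments. Their variances are therefore at most $Cn^{1-4\gamma}$. Bernstein's inequality and (6.4) bound the failure probability by $C\exp(-n^{2\gamma}/C)$. A union bound over $i$ proves the first claim.

On $E_n$ we have $\|\bar Y\|\le\ell/\sqrt n$. Since the vectors $Y_k-\bar Y$ sum to zero,

$$\sum_{k\notin O_i}\hat Z_{ki}=\sum_kY_k\tilde X_{ki}-\bar Y\sum_k\tilde X_{ki}+a\sum_{k\in O_i}(Y_k-\bar Y).$$

The last two terms have norms at most $\ell^2$ and $2L|a|y_n$. This proves the first line of (6.5).

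Expanding the square and using (c) and $Ly_n^2/n=O(n^{-\gamma})$ gives

$$n^{-1}\sum_{k\notin O_i}(u'Y_k)^2(X_{ki}-a)^2=M_i(u,a)+O(n^{-\gamma})(1+a^2).$$

The square root of the left side is at most $C(1+|a|)$. Replacing $Y_k$ by $Y_k-\bar Y$ changes that square root by at most $\|\bar Y\|(x_n+|a|)=O(n^{-\gamma})(1+|a|)$. The second line follows.

If $O_i=\emptyset$, then $|a|\le\ell/\sqrt n$. Thus $\sqrt n\hat\sigma_i=N_i+O(n^{-\gamma})$ and $\hat\Sigma_i=\Sigma_i+O(n^{-\gamma})$, so $T_i=Q_i+O(n^{-\gamma}\ell^2)$. ∎

### 6.2 Proof of Theorems 3.3 and 3.4

Let $t_0=b_p$. For $\theta>0$, define $t_\theta$ by $pG(t_\theta)=\alpha p^\theta/2$. In either case,

$$t_\theta\le b_p,\qquad t_\theta=\{2(1-\theta)+o(1)\}\log p,\qquad pG(t_\theta)\to\infty.$$

We first count the exceedances of the truncated statistics. Put $V^o(t)=\sum_{i\in\mathcal H_0}I(Q_i\ge t)$.

**Lemma 6.2.** *Uniformly in $i\in\mathcal H_0$ and $t\le3\log p$, we have $\mathbb P(Q_i\ge t)=\{1+O(\Delta)\}G(t)$. Under (C$_\theta$),*

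$$\sup_{t\le t_\theta+1}\frac{|V^o(t)-p_0G(t)|}{pG(t)}\to0\quad\text{in probability}.$$

*Proof.* We may assume $t\ge0$. Let $(\eta_i,\eta_j)$ be centered Gaussian with the covariance of $(\Sigma_i^{-1/2}Z_i,\Sigma_j^{-1/2}Z_j)$. Apply Zaitsev's theorem to $(\Sigma_i^{-1/2}N_i,\Sigma_j^{-1/2}N_j)$, with $b=Cn^{-2\gamma}$ and $\lambda=n^{-\gamma}$.

By (6.4), the covariance matrices of these two pairs differ by $O(n^{-8\gamma})$, so their square roots differ by $O(n^{-4\gamma})$. Probabilities for either pair are therefore bounded by those for the other, after enlarging the set by $2n^{-\gamma}$ and adding $C\exp(-n^\gamma/C)$. With (6.2), this proves the first claim.

Write $\rho=\rho_{ij}^*$. The covariance of $(\eta_i,\eta_j)$ has eigenvalues in $[1-\rho,1+\rho]$. Hence

$$\mathbb P(\|\eta_i\|^2\ge t,\|\eta_j\|^2\ge t)\le\mathbb P\{(1+\rho)\chi^2_{2d}\ge2t\}\le C(1+t)e^{t\rho/(1+\rho)}G(t)^2.$$

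If $\rho<(\log p)^{-2-\varepsilon}$, comparison with the density of $N(0,(1+\rho)I_{2d})$ gives the better bound

$$\Big(\frac{1+\rho}{1-\rho}\Big)^dG\Big(\frac t{1+\rho}\Big)^2\le\{1+C(\log p)^{-1-\varepsilon}\}G(t)^2.$$

Both bounds transfer to $(Q_i,Q_j)$ up to a factor $1+O(\Delta)$. Use the first on $\mathcal A(\varepsilon)$ and the second on the remaining pairs. For $t\le t_\theta+1$, condition (C$_\theta$) yields

$$\frac{\operatorname{Var}V^o(t)}{\{pG(t)\}^2}\le C\Big\{\frac1{pG(t)}+(\log p)^{-1-\varepsilon}+p^{-\delta/2}+\Delta\Big\}.\tag{6.6}$$

Fix $\epsilon\in(0,1)$. Take the grid in $[0,t_\theta+1]$ on which $G$ has the values $\min\{1,(1+\epsilon)^jG(t_\theta+1)\}$, $j\ge0$. It has $O(\log p)$ points, and the sum of (6.6) over them tends to zero, the first term forming a geometric series. By Chebyshev's inequality, the ratio in the lemma is at most $\epsilon$ on the whole grid with probability tending to one. By monotonicity it is then at most $3\epsilon$ everywhere. ∎

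We now turn to phenotypes with outliers. Call a null index *collapsed* if it belongs to the random set

$$\mathcal C=\Big\{i\in\mathcal H_0:\ \min_{\|u\|=1}M_i(u,\bar X_i)<\kappa_n\Big\}.$$

Let $D(t)$ count the indices $i\in\mathcal H_0$ with $O_i\ne\emptyset$ and $\max\{Q_i,\,T_iI(i\notin\mathcal C)\}\ge t$.

**Lemma 6.3.** *We have $\sup_{0\le t\le3\log p}D(t)/\{pG(t)\}\to0$ in probability.*

*Proof.* Let $a_0=2\sqrt{c_2/c_3}$ and

$$U_i=\sup\Big\{\frac{|u'(N_i-aW)|}{\sqrt{M_i(u,a)}}:\ \|u\|=1,\ |a|\le a_0,\ M_i(u,a)\ge1/\ell\Big\}.$$

We first show that, uniformly for $0\le x\le\sqrt{3\beta\ell}$,

$$\mathbb P(E_n,\ O_i\ne\emptyset,\ U_i\ge x)\le n^{-2\gamma+o(1)}e^{-x^2/2}.\tag{6.7}$$

Fix $(u,a)$ with $|a|\le a_0$ and $M=M_i(u,a)\ge1/(2\ell)$. The variable $u'(N_i-aW)$ is a sum of $n$ independent centered terms bounded by $Cn^{-2\gamma}$. Its variance is at most $M+Cn^{-8\gamma}$. After deleting term $k$, it is independent of the event $\{k\in O_i\}$. A union bound over $k$ and Bernstein's inequality give

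$$\mathbb P\{O_i\ne\emptyset,\ |u'(N_i-aW)|\ge x\sqrt M\}\le Cn^{-2\gamma}e^{-x^2/2}.$$

Take an $\ell^{-4}$-net of the pairs $(u,a)$ with $\|u\|=1$ and $|a|\le a_0$, of size $O(\ell^{4d})$. The function $M_i$ is Lipschitz on this set, with a bounded constant. A pair allowed in $U_i$ therefore has a neighboring net point with $M_i\ge1/(2\ell)$. On $E_n$, moving to that point changes the ratio by $O(\ell^{5/2}\ell^{-4})=o(1)$. A union bound over the net proves (6.7).

Next we compare the statistics with $U_i$. Taking $a=0$ gives $Q_i^{1/2}\le U_i$. Work on $E_n$, let $i\notin\mathcal C$, and put $a=\bar X_i$. If $|a|\le a_0$, then

$$\frac{|u'N_i|}{\sqrt{M_i(u,a)}}\le U_i+\frac{a_0\|W\|}{\sqrt{\kappa_n}}\le U_i+a_0(\kappa_n\ell)^{-1/4}\sqrt\ell.$$

If $|a|>a_0$, the triangle inequality in $L^2$ gives

$$\sqrt{M_i(u,a)}\ge|a|\sqrt{c_3}-\sqrt{c_2}\ge|a|\sqrt{c_3}/2\ge\sqrt{M_i(u,0)},$$

so the same ratio is at most $U_i$.

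In both cases $M_i(u,a)\ge(1+a^2)/(C\ell)$. The errors in (6.5) thus change this ratio by $o(1)$. By the Cauchy–Schwarz inequality,

$$\frac{|\sum_ku'\hat Z_{ki}|}{\{\sum_k(u'\hat Z_{ki})^2\}^{1/2}}\le\sqrt L+\frac{|\sum_{k\notin O_i}u'\hat Z_{ki}|}{\{\sum_{k\notin O_i}(u'\hat Z_{ki})^2\}^{1/2}}\le U_i+o(\sqrt\ell),$$

where the remainder is deterministic and uniform in $i$ and $u$.

By (6.1), on $E_n$ every index counted by $D(t)$, $t\le3\log p$, satisfies $U_i\ge\sqrt t-o(\sqrt\ell)$. Hence (6.7) and (6.2) give

$$\mathbb E\{D(t)I(E_n)\}\le p\,n^{-2\gamma+o(1)}e^{-t/2}\le n^{-\gamma}pG(t).$$

The function $D$ is nonincreasing and $G(j)\le CG(j+1)$. Summing over the integers $0\le j\le3\log p$ bounds the expectation on $E_n$ of the supremum in the lemma by $Cn^{-\gamma}\log p\to0$. ∎

**Lemma 6.4.** *We have $\mathbb E|\mathcal C|\le Cn^{1-q}|\mathcal D(\kappa_n)|$. On $E_n$, every $i\in\mathcal C$ has $T_i^*=0$, and every null index with $O_i=\emptyset$ has $T_i^*=T_i$.*

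*Proof.* For null indices, $\sqrt{M_i(u,a)}\ge\sqrt{c_1}-|a|\sqrt{c_4}$. A collapsed index therefore belongs to $\mathcal D(\kappa_n)$ and satisfies $|\bar X_i|\ge c_5:=\sqrt{c_1/(4c_4)}$. The Fuk–Nagaev inequality bounds the probability of the latter event by $Cn^{1-q}$. This proves the first claim.

On $E_n$, let $i\in\mathcal C$ and $x^*=\max_k|X_{ki}|$. From $c_5n\le n|\bar X_i|\le Lx^*+\ell\sqrt n$ we obtain $x^*\ge c_5n/(2L)$ and $|\bar X_i|\le x^*/2$. Also

$$\sum_k(X_{ki}-\bar X_i)^2\le L(x^*)^2+nx_n^2\le(L+1)(x^*)^2.$$

Thus $h_i\ge1/\{4(L+1)\}>1/\ell$.

Finally, consider any index, null or not, for which

$$O_i=\emptyset,\qquad\max_k\|Y_k\|\le y_n,\qquad\hat\Sigma_i\succeq(c_1/2)I_d.\tag{6.8}$$

Then $nc_1/2\le\sum_k\|\hat Z_{ki}\|^2\le4y_n^2\sum_k(X_{ki}-\bar X_i)^2$. It follows that $h_i\le32x_n^2y_n^2/(c_1n)\le1/\ell$. By Lemma 6.1, (6.8) holds on $E_n$ for every null index with $O_i=\emptyset$. ∎

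**Proof of Theorem 3.4.** The following estimates concern one index at a time, and their probability bounds are uniform in $i$. Since $\hat\sigma_i=n^{-1}\sum_kY_kX_{ki}-\bar Y\bar X_i$, Chebyshev's and Markov's inequalities give

$$\sqrt n(\hat\sigma_i-\sigma_i)=O_{\mathbb P}(1),\qquad n^{-1}\sum_k\|\hat Z_{ki}-Y_kX_{ki}\|^2=O_{\mathbb P}(n^{-1}).$$

The entries of $Z_iZ_i'$ have bounded moments of order $s/2>1$, so the weak law of large numbers gives $\hat\Sigma_i-\Sigma_i=o_{\mathbb P}(1)$. Hence (6.8) holds with probability tending to one, and

$$T_i^{1/2}\ge\{1-o_{\mathbb P}(1)\}(n\sigma_i'\Sigma_i^{-1}\sigma_i)^{1/2}-O_{\mathbb P}(1).$$

Because $c>2(1-\theta)$, we obtain $\mathbb P(T_i^*\ge t_\theta)\to1$ uniformly over the $m_1(c)$ signals. By Markov's inequality, the fraction of these signals with $T_i\ge T_i^*\ge t_\theta$ tends to one in probability.

Moreover, $pG(t_\theta)\le\alpha m_1(c)/2$. With probability tending to one, $t_\theta$ therefore belongs to the set in (2.1) for both procedures, and $\hat t\le t_\theta$. ∎

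**Proof of Theorem 3.3.** For (i), replace $\kappa_n$ by $\min(\kappa_n,\ell^{-1/2})$, which preserves (3.5). For (ii), take $\kappa_n=\ell^{-1/2}$.

Let $V(t)$ and $V^*(t)$ count the null indices with $T_i\ge t$ and $T_i^*\ge t$, respectively. By Lemmas 6.1 and 6.4, on $E_n$ and for $t>0$,

$$\begin{gathered}V^o(t+\Delta)-D(t)\le V^*(t)\le V^o(t-\Delta)+D(t),\\ V^*(t)\le V(t)\le V^o(t-\Delta)+D(t)+|\mathcal C|.\end{gathered}\tag{6.9}$$

Under (3.5), Lemma 6.4 gives $|\mathcal C|=o_{\mathbb P}(p^\theta)$. Lemmas 6.2 and 6.3 now yield

$$\sup_{0<t\le t_\theta}\Big|\frac{V(t)}{pG(t)}-\frac{p_0}p\Big|\to0\quad\text{in probability}.\tag{6.10}$$

Suppose the set in (2.1) is nonempty. Since $G$ is continuous and $R$ is nonincreasing and left-continuous, we have $\hat t>0$ and $pG(\hat t)=\alpha\max\{R(\hat t),1\}$. Consequently,

$$\mathrm{FDP}=\frac{\alpha V(\hat t)}{pG(\hat t)}.$$

Under (S$_\theta$), the preceding proof shows that the set is nonempty and $\hat t\le t_\theta$ with probability tending to one. Thus (6.10) proves the FDP assertion in (3.3).

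Now let $\theta=0$, with no signal assumption. If the set is nonempty, (6.10) again applies because $t_0=b_p$. If it is empty, the number of false rejections is $V(a_p)$. This integer is $o_{\mathbb P}(1)$ by (6.9), Lemmas 6.2 and 6.3, and $pG(a_p)\to0$. The FDP assertion in (3.4) follows.

The FDR assertions follow because $0\le\mathrm{FDP}\le1$. The same argument applies to $V^*$, whose bounds in (6.9) do not involve $\mathcal C$. This proves (ii). ∎

### 6.3 Proof of Theorem 3.1 and Corollary 3.1

**Lemma 6.5.** *For $0<b<1$, the set $\mathcal D(c_1b^2)$ can be partitioned into at most $(3/b)^d$ classes, within each of which $\rho_{ij}^*\ge1-8b^2$.*

*Proof.* Let $\mathcal L$ be the $d$-dimensional subspace of $L^2$ spanned by the coordinates of $Y$. For $i\in\mathcal D(c_1b^2)$, choose a unit vector $u$ and a real $a$ with

$$\|u'Z_i-a\,u'Y\|_{L^2}<b\sqrt{c_1}.$$

The variable $\zeta_i=u'Z_i/\|u'Z_i\|_{L^2}$ has mean zero and variance one, and its distance from $\mathcal L$ is at most $b$. Its orthogonal projection lies in the unit ball of $\mathcal L$.

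Cover that ball by at most $(3/b)^d$ balls of radius $b$, and assign each index to a ball containing its projection. Within a class, $\|\zeta_i-\zeta_j\|_{L^2}\le4b$, so $\rho_{ij}^*\ge\mathbb E\zeta_i\zeta_j\ge1-8b^2$. ∎

To prove Theorem 3.1, choose $b$ with $8b^2\le\min(\delta,1)/2$. All distinct pairs within a class belong to $\mathcal A(\varepsilon)$. Since $2\rho/(1+\rho)\ge\rho$ on $[0,1]$, condition (C$_\theta$) shows that a class of size $k$ satisfies

$$k(k-1)\,p^{1-\theta+\delta/2}\le Cp^2.$$

Hence $|\mathcal D(c_1b^2)|=o(p^{(1+\theta)/2})$. By (3.2),

$$p^{(1+\theta)/2}\le p^\theta n^{\beta(1-\theta)/2}\le p^\theta n^{q-1}.$$

Thus (3.5) holds with $\kappa_n=c_1b^2$, and Theorem 3.3(i) applies. ∎

For Corollary 3.1, we verify (3.5) in each case. Under (a), $M_i(u,a)=M_i(u,0)+a^2\mathbb E(u'Y)^2\ge c_1$, so $\mathcal D(c_1)$ is empty. Under (b), choose $8b^2<1-\bar\rho$. Each class in Lemma 6.5 then has at most one member. Under (c), (6.3) gives $M_i(u,a)\ge c_3\varsigma_n^2$, so $\mathcal D(c_3\varsigma_n^2)$ is empty.

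The example of Section 4.1 has $\operatorname{Var}(X_i\mid Y)\ge\varsigma_n^2$ for all $i$. The sharpness assertion therefore follows from the next subsection. ∎

### 6.4 Proof of Proposition 4.1 and Theorem 3.2

**Proof of Proposition 4.1.** We drop the phenotype index, so that $X_k$ and $e_k$ now refer to subject $k$. Put

$$\lambda=\max(\varsigma_n,1/\ell),\qquad\epsilon_n=(\lambda\sqrt\ell)^{1/2},\qquad\mathcal I=\{k:g_{k1}=0\}.$$

Then $\epsilon_n\to0$ and $\lambda=o(\epsilon_n)$.

*Step 1: choice of direction.* We construct a vector $u$ and a set $\mathcal K\subset\mathcal I$ from the markers. Writing $\psi_k=u'(Y_k-\bar Y)$, we let $F_n$ be the event that:

(a) $n/3\le|\mathcal I|\le2n/3$, $|\mathcal K|\ge n/\ell^3$, and the points $Y_k$, $k\notin\mathcal I$, affinely span $\mathbb R^d$;

(b) $|\psi_k|\le3$ for all $k$, $|\psi_k|\le1/\ell$ on $\mathcal I$, and $|\psi_k|\le1/(\ell\sqrt n)$ on $\mathcal K$;

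(c) $|\sum_{k\in\mathcal I}\psi_k|\ge\epsilon_n\sqrt n$.

For $d\ge2$, take

$$\mathcal K=\{k\in\mathcal I:g_{k2}=1\},\qquad u=(1,\phi,0,\dots,0)',\qquad\phi=\bar g_1/(1-\bar g_2).$$

Here $\phi$ is defined with probability tending to one, and $\sqrt n\,\phi$ converges in law to $N(0,1/2)$. On $\mathcal I$ we have $\psi_k=\phi(g_{k2}-1)$, which vanishes on $\mathcal K$. Also $|\mathcal K|/n\to1/8$ in probability.

For $d=1$, take

$$u=1,\qquad\mathcal K=\{k\in\mathcal I:\ |v_k-\sqrt n\,\bar Y/\ell|\le\ell^{-2}\}.$$

Here $\sqrt n\,\bar Y$ converges in law to $N(0,1/2)$, and $\psi_k=\ell v_k/\sqrt n-\bar Y$ on $\mathcal I$. The empirical distribution function of $\{v_k:k\in\mathcal I\}$ has uniform error $O_{\mathbb P}(n^{-1/2})$. Hence $|\mathcal K|=n/(2\ell^2)+O_{\mathbb P}(\sqrt n)$.

In both cases (a) and (b) hold with probability tending to one. So does (c), because $n^{-1/2}\sum_{k\in\mathcal I}\psi_k$ converges in law to $N(0,1/8)$.

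*Step 2: one outlier.* Condition on markers in $F_n$. Write $X_k=I(k\in\mathcal I)+w_ke_k$, where $w_k=1$ on $\mathcal I$ and $w_k=\varsigma_n$ elsewhere. By (b), $|\psi_kw_k|\le3\lambda$ for every $k$.

For $k\in\mathcal K$, consider the inequalities

$$\sum_{j\ne k}e_j^2\le Cn,\qquad\Big|\sum_{j\ne k}w_je_j\Big|\le C\sqrt n,\qquad\Big|\sum_{j\ne k}\psi_jw_je_j\Big|\le C\lambda\sqrt n.\tag{6.11}$$

For a sufficiently large constant $C$, they hold together with probability at least $1/2$. Let $A_k$ be the event that (6.11) holds and $|\bar X|\le1/\ell$.

We have $n\bar X=|\mathcal I|+\sum_{j\ne k}w_je_j+e_k$. Given other errors satisfying (6.11), the requirement $|\bar X|\le1/\ell$ places $e_k$ in an interval of length $2n/\ell$ contained in $[-n,-n/4]$. The $t_\nu$ density is at least $C^{-1}n^{-\nu-1}$ there. Thus $\mathbb P(A_k)\ge C^{-1}n^{-\nu}/\ell$.

The events $A_k$ are disjoint, since on $A_k$ the only error of absolute value at least $n/4$ is $e_k$. Their union has conditional probability at least $C^{-1}n^{1-\nu}\ell^{-4}$.

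*Step 3: the size of the statistic.* The determinant of $\hat\Sigma_1$ is a polynomial in $(e_1,\dots,e_n)$. At $e=0$ it is nonzero, because the points $\hat Z_{j1}=-(|\mathcal I|/n)(Y_j-\bar Y)$, $j\notin\mathcal I$, affinely span $\mathbb R^d$. Hence $\hat\Sigma_1$ is almost surely nonsingular.

On $A_k$ we have $|\psi_ke_k|\le\sqrt n/\ell\le\lambda\sqrt n$. Using $\sum_j\psi_j=0$, (c) and (6.11),

$$\Big|\sum_j\psi_j(X_j-\bar X)\Big|=\Big|\sum_{j\in\mathcal I}\psi_j+\sum_j\psi_jw_je_j\Big|\ge\epsilon_n\sqrt n-C\lambda\sqrt n\ge\frac{\epsilon_n\sqrt n}2.$$

On the other hand,

$$\sum_j\psi_j^2(X_j-\bar X)^2\le3\sum_{j\in\mathcal I}\psi_j^2+3\sum_j\psi_j^2w_j^2e_j^2+3\bar X^2\sum_j\psi_j^2\le Cn\lambda^2.$$

By (6.1), $T_1\ge\epsilon_n^2/(C\lambda^2)=\ell/(C\epsilon_n^2)$. Taking $C_n=1/(C\epsilon_n^2)$ completes the proof. ∎

**Proof of Theorem 3.2.** The original procedure has $\hat t\le a_p<2.5\log p$. A rule with at least $V$ false rejections has FDP at least $V/(V+p_1)$. It therefore suffices to show that the number of null statistics exceeding $2.5\log p$, divided by $p_1$, tends to infinity in probability.

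Suppose first that (3.2) fails, and use the example of Section 4.1. Given the markers, $T_1,\dots,T_m$ are independent and identically distributed. On $F_n$, the number exceeding $2.5\log p$ is binomial with mean at least $C^{-1}mn^{1-\nu}\ell^{-4}$. By (4.1), this mean exceeds $p_1$ by a positive power of $n$. Chebyshev's inequality finishes this case.

Suppose next that (3.1) fails, and use the example of Section 4.2. Let $n_1=\sum_k\omega_k^2$. With probability tending to one,

$$3\log(np)\le n_1\le5\log(np),$$

and every basis vector occurs among the $f_k$ with $\omega_k\ne0$. Condition on such markers.

Call a null index *aligned* if $B_{ki}=1$ whenever $\omega_k\ne0$. By (4.2), null indices are aligned independently, each with probability at least $p^{-(1-\theta)/2}$. With probability tending to one there are at least $p^{(1+\theta)/2}/2$ aligned indices, which is of larger order than $p_1$.

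Both $T_i$ and $h_i$ are scale invariant, so we may drop the powers of $\pi$. For an aligned index, $X_{ki}=\omega_k$ and $\hat Z_{ki}=\omega_k^2f_k+o(1)$, uniformly in $k$. These points affinely span $\mathbb R^d$, so $\hat\Sigma_i$ is nonsingular. Taking $u=\mathbf 1$ in (6.1), and using $|\bar\omega|\le n_1/n$, gives

$$T_i\ge\frac{\{\sum_k(\omega_k-\bar\omega)^2\}^2}{\sum_k(\omega_k-\bar\omega)^4}\ge\frac{n_1-n\bar\omega^2}{(1+|\bar\omega|)^2}=\{1-o(1)\}n_1>2.5\log p.$$

Finally, $h_i=\{1+o(1)\}/n_1\le1/\ell$ for aligned indices. The screened procedure therefore rejects them as well. ∎
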